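\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\bA}{\mathbb A}
\newcommand{\bB}{\mathbb B}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\title{Minimax Regression for Repeated Measurements\\ with Informative Cluster Sizes and Dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study marginal regression from $n$ independent units when the number of measurements on a unit may depend on its random mean function and on its responses. We determine the minimax integrated squared error, up to logarithmic factors, for every distribution of the cluster size. We do so for dropout that depends on the random mean function, for dropout that also depends on the recorded responses, and for unrestricted dropout. Once every unit has polylogarithmically many measurements, dropout that is missing at random is as hard as the second type. The three rates differ by powers of $n$. For twice differentiable curves and a constant dropout hazard, the mean number of measurements needed for a parametric rate is $n^{1/4}$, $n^{1/2}$, and $n^{5/8}$, respectively. Over H\"older classes, one explicit estimator attains all three rates without knowing the mechanism or the size distribution. Over compositional classes, ReLU networks attain the minimax rate whenever dropout does not depend on unrecorded responses. The lower bounds hold separately for binary, count, and Gaussian responses.
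\end{abstract}

\section{Introduction}

An investigator who collects repeated measurements seldom controls how many are obtained from each unit. A patient stops using a monitor after a run of reassuring readings, and a user leaves a platform after several poor recommendations. Frail patients and demanding users may also leave early whatever their recorded responses. The cluster size then carries information about the unit, about its measurement errors, or about both. The target of the analysis is still the mean response in the population that entered the study.

Classical methods classify this dependence and treat each class separately \citep{rubin1976,little1995}. If the cluster size depends only on unit effects, within-cluster resampling and inverse-size weighting remove the bias \citep{hoffman2001,williamson2003}. If dropout depends only on recorded data, likelihood methods apply to a correctly specified outcome model. Shared-parameter and selection models describe nonignorable dropout under parametric assumptions \citep{wucarroll1988,digglekenward1994}. More recently, \citet{aue2026} obtained nearly minimax rates for the coefficients of a linear stochastic differential equation whose sampling stops at a threshold.

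Nonparametric theory for the mean function asks how much is gained by repetition. With $m$ measurements per unit and a $\beta$-smooth mean in dimension $d$, the optimal squared error has order $n^{-1}+(nm)^{-2\beta/(2\beta+d)}$. The resulting transition from sparse to dense sampling was studied by \citet{caiyuan2011} and \citet{zhangwang2016}, and for deep networks by \citet{yan2025}. Weights for unequal cluster sizes are compared by \citet{zhangwang2018} and \citet{gupta2026}. In all of this work the sizes are uninformative.

Our starting point is \citet{li2026}, who treats generalized responses and requires the unit-specific mean functions only to be bounded. That paper proves an oracle inequality for unequal deterministic sizes and notes that informative sizes are not covered. The difficulty is that, under outcome-dependent dropout, both the pooled average and the average of unit averages are biased. The first measurement of each unit remains unbiased and gives the rate $n^{-2\beta/(2\beta+d)}$. The question is what the other measurements are worth.

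We answer this question for every size distribution in Theorem~\ref{thm:minimax}. To illustrate, suppose that a fraction $1/\bar m$ of the remaining units leaves after each measurement, so that the mean cluster size is $\bar m$. If leaving depends only on the unit effect, the balanced rate is retained. If it also depends on recorded responses, the minimax risk with bounded unit effects is, up to logarithms,
\[
 n^{-1}+(n\bar m)^{-2\beta/(2\beta+d)}
 +\min\bigl\{n^{-2\beta/(2\beta+d)},\,(n\bar m^2)^{-2\beta/(4\beta+d)}\bigr\}.
\]
Thus no estimator improves on the first measurements alone, beyond logarithmic factors, until $\bar m$ exceeds $n^{\beta/(2\beta+d)}$. Smoothness of the individual curves recovers part of this loss, unless dropout depends on responses that were never recorded. We are not aware of earlier minimax results for this model with informative sizes.

Several ideas in the proofs have precedents. A bias of order $\epsilon/\sqrt k$ from a fraction $\epsilon$ of batches of size $k$ appears in \citet{qiao2018}, and the bias of stopped averages is analyzed by \citet{shin2021}. Uniform control over small subsets of a sample is standard in robust estimation \citep{steinhardt2018}, and min--max estimation with truncated loss differences was used by \citet{audibert2011}. \citet{ma2024} develop minimax theory beyond missingness at random for unclustered data. Our lower bound for data missing at random adapts the argument of \citet{robinsritov1997}. The main new construction is a pair of dropout rules, one acting on unit effects and one on measurement errors, whose traces in the records of the departing units cancel.

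Section~\ref{sec:model} describes the model, Section~\ref{sec:est} defines the estimators, and Section~\ref{sec:bounds} states the results. All proofs are in the appendix.

\paragraph{Notation.}
Write $\Lambda=\log n$, $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$, and $\clip_\tau(x)=(-\tau)\vee(x\wedge\tau)$, applied coordinatewise to vectors. For functions, $\norm\cdot$ and $\ip\cdot\cdot$ refer to $L_2(P_X)$. Constants $c,C>0$ may change between lines, and $\asymp$ denotes equality up to such constants. All statements are for $n\ge n_0$. The constants and $n_0$ depend only on the fixed model parameters, and never on the distribution of the cluster size. An empty maximum is zero.

\section{Model and marginal target}\label{sec:model}
\subsection{Observations and dropout mechanisms}
Unit $i$ has a jointly measurable random mean function $M_i$ on $[0,1]^d$ and a sequence of potential measurements $Z_{ij}=(X_{ij},Y_{ij})$, $j\ge1$. Given $M_i$, these are independent and identically distributed, with
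\[
 X_{ij}\sim P_X,\qquad \E(Y_{ij}\mid X_{ij},M_i)=M_i(X_{ij}).
\]
We observe the cluster size $m_i\ge1$ and $Z_{i1},\ldots,Z_{im_i}$. The triples $(M_i,(Z_{ij})_{j\ge1},m_i)$ are independent copies of $(M,(Z_j)_{j\ge1},m)$. The size distribution, which may vary with $n$, is denoted by
\[
 \pi_t=\PP(m=t),\qquad \Pi_k=\PP(m\le k),\qquad \Pi_0=0 .
\]
Let $\sigma_t=\PP(m=t\mid M,Z_1,Z_2,\ldots)$. We consider four classes of mechanisms and attach two indicators to each.
\begin{center}
\begin{tabular}{lllc}
\toprule
 & Mechanism & $\sigma_t$ may depend on & $(\iota_1,\iota_2)$\\
\midrule
L & latent & $M$ & $(0,0)$\\
R & missing at random & $Z_1,\ldots,Z_t$ & $(1,0)$\\
S & sequential & $M$ and $Z_1,\ldots,Z_t$ & $(1,0)$\\
A & arbitrary & $M$ and all of $Z_1,Z_2,\ldots$ & $(1,1)$\\
\bottomrule
\end{tabular}
\end{center}
Classes L and R are contained in S, which is contained in A. The functions $\sigma_t$ are unknown, and no smoothness or positivity is imposed on them. As in \citet{li2026}, the covariates are drawn afresh at each measurement. The model therefore does not describe a study in which the covariate is calendar time and dropout removes its later values.

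\subsection{Marginal mean and regularity conditions}
The target is $\mu_0=\E M$. Its link-scale version is $f_0$, where $\mu_0=b'(f_0)$ for a known function $b$. We use the conditions of \citet{li2026}.

\begin{assumption}\label{ass:model}
\textup{(a)} Almost surely, $\norm M_\infty\le C$ and $\E\{|Y_1-M(X_1)|^r\mid X_1,M\}\le r!\,C^r$ for all integers $r\ge2$.
\textup{(b)} $\norm{f_0}_\infty\le F$, and $b$ is twice continuously differentiable with $0<\kappa_-\le b''\le\kappa_+$ on $[-F,F]$.
\end{assumption}

Let $\cR(f)=\int\{b(f)-b(f_0)-\mu_0(f-f_0)\}\,dP_X$ be the excess risk for the loss $b(t)-yt$. If $\norm f_\infty\le F$, Taylor's theorem and part (b) give
\begin{equation}\label{eq:curv}
 \tfrac{\kappa_-}2\norm{f-f_0}^2\le\cR(f)\le\tfrac{\kappa_+}2\norm{f-f_0}^2,
 \qquad \norm{b'(f)-\mu_0}\le\kappa_+\norm{f-f_0}.
\end{equation}

For the minimax statements, $P_X$ is uniform. The responses belong to one fixed family, either Bernoulli, Poisson, or Gaussian with variance one, and $b$ is its cumulant function. Fix $R\ge2$. For $\beta>0$, the ball $\cH^\beta(R)$ consists of functions whose partial derivatives through order $\lceil\beta\rceil-1$ are bounded by $R$, those of top order being H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $R$. Let $\cH^0(R)$ be the measurable functions bounded by $R$. We consider two families of distributions.

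In the \emph{H\"older family}, $\mu_0\in\cH^\beta(R)$ and $M\in\cH^\alpha(R)$ almost surely, where $\beta>0$ and $0\le\alpha\le\beta$. Put $\gamma=\beta/d$ and $\gamma_0=\alpha/d$. The case $\alpha=0$ corresponds to \citet{li2026}, while $\alpha=\beta$ is customary in functional data analysis.

In the \emph{compositional family}, $\norm M_\infty\le R$, $\norm{f_0}_\infty\le F$, and $f_0=g_q\circ\cdots\circ g_0$. The map $g_u$ has domain $[0,1]^{d_u}$, with $d_0=d$. Each of its coordinates is an $\cH^{\beta_u}(R)$ function of at most $t_u\le\min(d_0,\ldots,d_u)$ arguments. Put
\[
 \gamma=\min_{0\le u\le q}\frac{\beta_u}{t_u}\prod_{u'>u}(\beta_{u'}\wedge1),\qquad \gamma_0=0 .
\]
Assumption~\ref{ass:model}(a) holds in both families, and part (b) holds in the second. In both, the rate for $N$ independent observations is $\phi_N=N^{-2\gamma/(2\gamma+1)}$.

\subsection{A risk index for the size distribution}
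For $v>0$ and $0<\lambda\le1$, define
\begin{align}
 \Psi(v,\lambda)&=\inf_{k\ge1}\left[\frac{v+\iota_2\Pi_{k-1}^2}{k}
 +\max_{1\le s<k}\min\left\{\lambda\Pi_s^2,\ \frac{\Pi_s(v+\iota_1\Pi_s)}{s}\right\}\right],\label{eq:Psi}\\
 \Phi_n&=n^{-1}+\sup_{J\ge1}\min\bigl\{J^{-2\gamma},\ \Psi(J/n,J^{-2\gamma_0})\bigr\}.\label{eq:Phi}
\end{align}
Here $k$ and $s$ are integers and $J$ is real. A superscript identifies the mechanism when needed.

To interpret \eqref{eq:Psi}, consider $J=nv$ coefficients of $\mu_0$ whose unit-specific values have squared size at most $\lambda$. Using $k$ measurements per unit gives variance $v/k$. The units that leave after about $s<k$ measurements must also be represented. Ignoring their missing share costs $\lambda\Pi_s^2$. Filling it with their own averages costs a variance $v\Pi_s/s$, and a squared bias $\Pi_s^2/s$ if they were selected on their errors. Selection on unrecorded errors adds $\Pi_{k-1}^2/k$.

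\section{Estimators}\label{sec:est}
\subsection{Truncation and completion}
Fix $c_*\ge1$; in the two families above take $c_*=1+1/(2\gamma)$. Let $\cD=\{1,2,4,\ldots,\bar k\}$, where $\bar k$ is the smallest power of two with $\bar k\ge n^{c_*+1}$. Let $\widehat\Pi_k$ and $\widehat p_s$ be the fractions of units with $m_i\le k$ and with $s\le m_i<2s$. For an array $W=(W_{ij})$ and $s<k$ in $\cD$, set
\[
 \bA_kW=\frac1{nk}\sum_i\sum_{j\le m_i\wedge k}W_{ij},\qquad
 \bB_{k,s}W=\frac1n\sum_{i:\,s\le m_i<2s}\Bigl(\frac1{m_i}-\frac1k\Bigr)\sum_{j\le m_i}W_{ij}.
\]
A function $G$ is identified with the array $G(Z_{ij})$. The first operator truncates each record at $k$ measurements. The second completes the total weight of each short record to $1/n$. Thus, if $W_{ij}=\Gamma_i$ for all $j$,
\begin{equation}\label{eq:complete}
 \bA_k\Gamma+\sum_{s<k}\bB_{k,s}\Gamma=\frac1n\sum_i\Gamma_i,
 \qquad |\bB_{k,s}\Gamma|\le\widehat p_s\max_i|\Gamma_i| .
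\end{equation}
In empirical quantities, $s$ always ranges over $\cD$. The empirical risk index is
\begin{equation}\label{eq:Psihat}
 \widehat\Psi(v,\lambda)=\min_{k\in\cD}\left[\frac{v+\iota_2\widehat\Pi_{k-1}^2}k+\max_{s<k}\widehat e_s\right],\qquad
 \widehat e_s=\min\left\{\lambda\widehat p_s^{\,2},\frac{\widehat p_s(v+\iota_1\widehat p_s)}s\right\}.
\end{equation}
Selection bias can concentrate on a small region of the covariate space. Both estimators therefore clip the completion terms.

\subsection{The network estimator}
Let $\cF$ be a finite deterministic class of functions bounded by $F$, such as a uniform net of a class of ReLU networks. Put $v=\log(n|\cF|)/n$ and $\lambda=1$, and let $k$ attain \eqref{eq:Psihat}. Set $\tau_s=\Lambda^2\widehat p_s$ if $\widehat e_s<\widehat p_s^{\,2}$, and $\tau_s=0$ otherwise. For $f,g\in\cF$, define
\[
 G^\tau_{f,g}(x,y)=\{\bar b_{f,g}(x)-y\}\clip_\tau\{f(x)-g(x)\},\qquad
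 \bar b_{f,g}=\int_0^1b'\{g+u(f-g)\}\,du .
\]
For $\tau=\infty$, this is the difference between the losses of $f$ and $g$. The estimator of $\mu_0$ is $b'(\widehat f)$, where
\begin{equation}\label{eq:minmax}
 \widehat f\in\operatorname*{argmin}_{f\in\cF}\max_{g\in\cF}\widehat T(f,g),\qquad
 \widehat T(f,g)=\bA_kG^\infty_{f,g}+\sum_{s<k}\bB_{k,s}G^{\tau_s}_{f,g}.
\end{equation}

\subsection{The projection estimator}
For the H\"older family we use the piecewise polynomial bases of \citet{alpert1993}. Let $\mathcal S_l$ be the functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $2^{-l}$. Put $V_0=\mathcal S_0$ and $V_l=\mathcal S_l\ominus\mathcal S_{l-1}$. The space $V_l$ has dimension $J=J_l\asymp2^{ld}$. By rescaling a fixed basis of $V_1$, we obtain orthogonal bases $\psi_1,\ldots,\psi_J$ with $\norm{\psi_r}^2=1/J$, $\int|\psi_r|\le C/J$, and $\sum_r|\psi_r|\le C$.

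For vectors, write $\ip xy_J=J^{-1}\sum_rx_ry_r$, $|x|_J^2=\ip xx_J$, and $|x|_\infty=\max_r|x_r|$. The projection of $g$ onto $V_l$ has coefficients $\theta(g)=(J\int g\psi_r)_r$ and norm $|\theta(g)|_J$. Taylor's theorem gives a constant $C_1$ such that, at every level,
\begin{equation}\label{eq:coef}
 |\theta(M)|_\infty\le C_1J^{-\gamma_0},\qquad |\theta(\mu_0)|_\infty\le C_1J^{-\gamma}.
\end{equation}

At level $l$, put $v=J/n$, $\lambda=J^{-2\gamma_0}$, and $\widehat\Psi_l=\widehat\Psi(v,\lambda)$, and let $k$ attain \eqref{eq:Psihat}. If $\widehat\Psi_l\ge J^{-2\gamma}$, set $\widehat\theta=0$. Otherwise, with $W_{ij}=(JY_{ij}\psi_r(X_{ij}))_r$, define
\begin{align*}
 \widetilde\theta&=\bA_kW+\sum_{s<k}\clip_{\tau_s}(\bB_{k,s}W), & \tau_s&=C_1\sqrt\lambda\,\widehat p_s,\\
 \theta^{(1)}&=\clip_{C_1}\Bigl(\frac1n\sum_iW_{i1}\Bigr), & \Delta&=(2C_1)\wedge(\Lambda^2\sqrt v),\\
 \widehat\theta&=\theta^{(1)}+\clip_\Delta(\widetilde\theta-\theta^{(1)}).
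\end{align*}
The estimator $\widehat\mu$ is the sum of $\sum_r\widehat\theta_r\psi_r$ over the levels $l\le l_n$, where $l_n$ is the first level with $J_l^{-2\gamma}\le1/n$. Its observable error bound is
\[
 \widehat\Phi_n=n^{-1}+\max_{l\le l_n}\min\{J_l^{-2\gamma},\widehat\Psi_l\}.
\]
The three choices of $(\iota_1,\iota_2)$ give $\widehat\mu^{\rm L}$, $\widehat\mu^{\rm S}$, and $\widehat\mu^{\rm A}$. To combine them, project $\widehat\mu^{\rm L}$ onto the $L_2$ ball with center $\widehat\mu^{\rm S}$ and squared radius $\Lambda^5\widehat\Phi_n^{\rm S}$. Then project the result onto the ball with center $\widehat\mu^{\rm A}$ and squared radius $\Lambda^5\widehat\Phi_n^{\rm A}$. Call the outcome $\widehat\mu^*$.

\section{Estimation bounds}\label{sec:bounds}
\subsection{Oracle inequalities}
The first two results bound the error in terms of the realized cluster sizes.

\begin{theorem}[Network oracle inequality]\label{thm:oracle}
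Suppose Assumption~\ref{ass:model} holds, $P_X$ is arbitrary, and the mechanism is {\rm L}, {\rm R}, or {\rm S}. With probability at least $1-2n^{-2}$, the estimator \eqref{eq:minmax} satisfies
\[
 \norm{b'(\widehat f)-\mu_0}^2\le C\left\{\min_{f\in\cF}\norm{f-f_0}^2+\frac\Lambda n
 +\Lambda^4\,\widehat\Psi\Bigl(\frac{\log(n|\cF|)}n,1\Bigr)\right\}.
\]
\end{theorem}

\begin{theorem}[Projection bound]\label{thm:proj}
In the H\"older family, under each of the four mechanisms, the corresponding projection estimator satisfies $\norm{\widehat\mu-\mu_0}^2\le C\Lambda^4\widehat\Phi_n$ with probability at least $1-C\Lambda n^{-2}$.
\end{theorem}

\subsection{Minimax rates}
For a given family and mechanism, let $\mathfrak P(\pi)$ be the set of all its data-generating distributions whose size distribution is exactly $\pi$. Put $m_0=\lceil\Lambda^{3+2\gamma_0}\rceil$.

\begin{theorem}[Minimax risk]\label{thm:minimax}
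Consider the H\"older family with mechanism {\rm L}, {\rm R}, {\rm S}, or {\rm A}, or the compositional family with mechanism {\rm L}, {\rm R}, or {\rm S}. Let $\pi$ be any distribution on the positive integers. For the lower bound under {\rm R}, assume also that $m\ge m_0$ almost surely. Then
\[
 c\,(\log n)^{-6}\,\Phi_n\ \le\ \inf_{\widetilde\mu}\sup_{P\in\mathfrak P(\pi)}\E_P\norm{\widetilde\mu-\mu_0}^2\ \le\ C\,(\log n)^7\,\Phi_n .
\]
In the compositional family, the upper bound is attained by \eqref{eq:minmax} with a class of ReLU networks. In the H\"older family, it is attained by the single estimator $\widehat\mu^*$ for all $\pi$ and all four mechanisms.
\end{theorem}

Since $\Phi_n^{\rm R}=\Phi_n^{\rm S}$, missingness at random through an unknown mechanism gives no polynomial gain over sequential dropout once $m\ge m_0$.

\subsection{Explicit rates}
\begin{corollary}[Bounded unit effects]\label{cor:bounded}
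If $\gamma_0=0$, then for every $\pi$,
\[
 \Phi_n^{\rm L}\asymp\frac1n+\sup_{k:\,\Pi_k>0}\min\{\Pi_k^2,\phi_{nk/\Pi_k}\},\qquad
 \Phi_n^{\rm S}\asymp\Phi_n^{\rm A}\asymp\Phi_n^{\rm L}+\sup_{k\ge1}\min\Bigl\{\frac{\Pi_k^2}k,\phi_{nk}\Bigr\}.
\]
\end{corollary}

If all units have the same size $m$, both expressions reduce to $n^{-1}+\phi_{nm}$, the rate in \citet{li2026}. The last supremum is the price of outcome dependence.

\begin{corollary}[Constant hazard]\label{cor:hazard}
Let $m$ be geometric with mean $\bar m\ge1$. Then $\Phi_n$ has the order shown below, and $\Phi_n\asymp n^{-1}$ exactly when $\bar m$ is at least of the order in the last column.
\begin{center}\upshape\small
\begin{tabular}{lll}
\toprule
Mechanism & Order of $\Phi_n$ & Threshold\\
\midrule
L & $n^{-1}+\phi_{n\bar m}$ & $n^{1/(2\gamma)}$\\[2pt]
S with $\gamma_0=\gamma$ & $n^{-1}+\phi_n\,\bar m^{-2(\gamma\wedge1)/(2\gamma+1)}$ & $n^{1/(2\gamma)}\vee n^{1/2}$\\[2pt]
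A, or S with $\gamma_0=0$ & $n^{-1}+\phi_{n\bar m}+\min\{\phi_n,(n\bar m^2)^{-2\gamma/(4\gamma+1)}\}$ & $n^{1/(2\gamma)}\vee n^{1/2+1/(4\gamma)}$\\
\bottomrule
\end{tabular}
\end{center}
If instead $m-m_0$ is geometric with mean $\bar m$, the entries for {\rm S} hold for both {\rm R} and {\rm S} up to logarithmic factors.
\end{corollary}

For $d=1$ and $\alpha=\beta=2$, the three thresholds are $n^{1/4}$, $n^{1/2}$, and $n^{5/8}$. Our results do not determine the logarithmic factors, the rate under R when some clusters are shorter than $m_0$, or the compositional rate under A.

\appendix
\section*{Appendix}

\section{Deviation bounds under selection}
Consider a function $G(x,y)=\{\bar b(x)-y\}w(x)$, where $\bar b$ and $w$ are deterministic and bounded and $\norm{\bar b}_\infty\le C$. Its centered array is $\xi_{ij}=G(Z_{ij})-\E\{G(Z_{ij})\mid M_i\}$. Assumption~\ref{ass:model}(a) gives $\E(|\xi_{ij}|^r\mid M_i)\le r!\,C^r\norm w^2\norm w_\infty^{r-2}$ for $r\ge2$. Summing the exponential series yields
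\begin{equation}\label{eq:mgf}
 \E(e^{u\xi_{ij}}\mid M_i)\le\exp(Cu^2\norm w^2),\qquad |u|\le c/\norm w_\infty .
\end{equation}
Hence, for finitely many deterministic weights $c_{ij}$ and any $x>0$, with probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:bern}
 \Bigl|\sum_{i,j}c_{ij}\xi_{ij}\Bigr|\le C\Bigl\{\norm w\Bigl(x\sum_{i,j}c_{ij}^2\Bigr)^{1/2}+x\norm w_\infty\max_{i,j}|c_{ij}|\Bigr\}.
\end{equation}

\begin{lemma}[Selected sums]\label{lem:select}
Let $\cG$ be a finite deterministic family of such functions, and put $\bar v=\log(n|\cG|)/n$. With probability at least $1-n^{-2}$, for all $G\in\cG$, all $k\in\cD$, and all $s<k$ in $\cD$,
\begin{align*}
 |\bA_k\xi|&\le C\norm w\Bigl(\frac{\bar v+\iota_2\Lambda\widehat\Pi_{k-1}^2}k\Bigr)^{1/2}
 +C\norm w_\infty\frac{\bar v+\iota_2\Lambda\widehat\Pi_{k-1}}k,\\
 |\bB_{k,s}\xi|&\le C\norm w\Bigl(\frac{\widehat p_s(\bar v+\iota_1\Lambda\widehat p_s)}s\Bigr)^{1/2}
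 +C\norm w_\infty\frac{\bar v+\iota_1\Lambda\widehat p_s}s .
\end{align*}
\end{lemma}
\begin{proof}
First let the mechanism be arbitrary. A configuration of order $N$ is a set $I$ of $N$ units together with positive integers $t_i<\bar k$, $i\in I$. There are at most $(n\bar k)^N\le e^{C\Lambda N}$ such configurations. For each one, consider
\[
 \frac1n\sum_{i\in I}\Bigl(\frac1{t_i}-\frac1k\Bigr)\sum_{j\le t_i}\xi_{ij}\quad\text{if all }t_i\in[s,2s),
 \qquad
 \frac1{nk}\sum_{i\in I}\sum_{t_i<j\le k}\xi_{ij}\quad\text{if all }t_i<k .
\]
The first sum has $\sum c_{ij}^2\le N/(n^2s)$ and $\max|c_{ij}|\le1/(ns)$. The second satisfies the same bounds with $k$ in place of $s$. Apply \eqref{eq:bern} to both with $x=C'(n\bar v+\Lambda N)$. Apply it also to the complete sum $(nk)^{-1}\sum_i\sum_{j\le k}\xi_{ij}$ with $x=C'n\bar v$. For large $C'$, the failure probabilities add to at most $n^{-2}/2$ over all $G$, $k$, $s$, and configurations.

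The realized $\bB_{k,s}\xi$ is a sum of the first kind with $N=n\widehat p_s$. The realized $\bA_k\xi$ is the complete sum minus a sum of the second kind with $N=n\widehat\Pi_{k-1}$. This proves both bounds with $\iota_1=\iota_2=1$.

Under S, we may realize $m$ as the first $t$ with $\sigma_1+\cdots+\sigma_t\ge V$, where $V$ is an independent uniform variable. Then $m$ is a stopping time for the filtration generated by $(M,V,Z_1,\ldots,Z_t)$. By \eqref{eq:mgf}, $\exp(u\sum_{j\le t}\xi_{ij}-Ctu^2\norm w^2)$ is a supermartingale. Stopping at $m_i\wedge k$ gives $\E\exp(u\sum_{j\le m_i\wedge k}\xi_{ij})\le\exp(Cku^2\norm w^2)$. The units are independent, so $\bA_k\xi$ obeys the same tail bound as the complete sum. This permits $\iota_2=0$.

Under L, we may condition on all $(M_i,m_i)$ without changing the conditional law of the measurements. The weights in $\bA_k$ and $\bB_{k,s}$ are then deterministic, and \eqref{eq:bern} with $x=C'n\bar v$ permits $\iota_1=\iota_2=0$.
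\end{proof}

\begin{lemma}[Empirical risk index]\label{lem:index}
Let $\delta_n=\sup_k|\widehat\Pi_k-\Pi_k|$. Then $\E\delta_n^2\le C/n$, and for all $v\le n^{c_*}$ and $\lambda\le1$,
\[
 \widehat\Psi(v,\lambda)\le C\{\Psi(v,\lambda)+\delta_n^2+n^{-1}\}.
\]
\end{lemma}
\begin{proof}
The first claim follows from the Dvoretzky--Kiefer--Wolfowitz inequality. Given an integer $k'\ge1$, let $k$ be the largest member of $\cD$ with $k\le k'$. Either $k>k'/2$, or $k=\bar k$ and $(v+1)/k\le2/n$. For dyadic $s<k$, the integer $s'=2s-1$ satisfies $s'<k'$, $\widehat p_s\le\widehat\Pi_{s'}$, and $1/s\le2/s'$. Thus $\widehat\Psi$ is at most $2/n$ plus twice the expression \eqref{eq:Psi} computed from $\widehat\Pi$.

For each $s$, either $\widehat\Pi_s\le2\Pi_s$ or $\widehat\Pi_s\le2\delta_n$. In the first case, a term containing $\widehat\Pi_s$ is at most four times its population version. In the second, it is at most $4\delta_n^2$.
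\end{proof}

Finally, put $\overline U=n^{-1}\sum_i(M_i-\mu_0)$. We have $\E\norm{\overline U}^2\le C/n$, and changing one unit changes $\norm{\overline U}$ by at most $C/n$. The bounded differences inequality gives
\begin{equation}\label{eq:U}
 \PP(\norm{\overline U}^2>C\Lambda/n)\le n^{-2}.
\end{equation}

\section{Upper bounds}
\subsection{Proof of Theorem~\ref{thm:oracle}}
Let $g$ minimize $\norm{g-f_0}$ over $\cF$. Apply Lemma~\ref{lem:select} to the functions $G^\tau_{f,g}$ with $f\in\cF$ and $\tau\in\{\Lambda^2N/n:N=0,\ldots,n\}\cup\{\infty\}$. For this family $\bar v\le3v$. We work on the event of the lemma and on the event $\norm{\overline U}^2\le C\Lambda/n$.

Fix $f$, put $h=f-g$, and let $\xi^\tau$ be the centered array of $G^\tau_{f,g}$. The conditional mean of $G^\tau_{f,g}(Z_{ij})$ is $\Gamma_i^\tau=\ip{\bar b_{f,g}-M_i}{\clip_\tau h}$. By \eqref{eq:complete},
\begin{equation}\label{eq:decomp}
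 \widehat T(f,g)-\cR(f)+\cR(g)=-\ip{\overline U}h+\bA_k\xi^\infty
 +\sum_{s<k}\bB_{k,s}\xi^{\tau_s}-\sum_{s<k}\bB_{k,s}(\Gamma^\infty-\Gamma^{\tau_s}).
\end{equation}
Since $\iota_2=0$ and $\norm h_\infty\le2F$, the lemma gives $|\bA_k\xi^\infty|\le C(\norm h\widehat\Psi^{1/2}+\widehat\Psi)$.

If $\tau_s>0$, then $\widehat e_s=\widehat p_s(v+\iota_1\widehat p_s)/s$. The lemma and the inequality $|h-\clip_\tau h|\le h^2/\tau$ give
\[
 |\bB_{k,s}\xi^{\tau_s}|\le C\{\norm h(\Lambda\widehat e_s)^{1/2}+\Lambda^3\widehat e_s\},\qquad
 |\bB_{k,s}(\Gamma^\infty-\Gamma^{\tau_s})|\le C\widehat p_s\norm h^2/\tau_s=C\Lambda^{-2}\norm h^2 .
\]
If $\tau_s=0$, the first of these terms vanishes, and the second is at most $C\widehat p_s\norm h=C\widehat e_s^{1/2}\norm h$.

There are at most $C\Lambda$ values of $s$, and $\widehat e_s\le\widehat\Psi$ for $s<k$. By Young's inequality and \eqref{eq:curv}, the absolute value of \eqref{eq:decomp} is at most
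\[
 \frac{\kappa_-}8\norm h^2+C\Bigl(\frac\Lambda n+\Lambda^4\widehat\Psi\Bigr)\le\frac12\cR(f)+E,
 \qquad E=C\Bigl(\norm{g-f_0}^2+\frac\Lambda n+\Lambda^4\widehat\Psi\Bigr).
\]
Thus $\widehat T(f,g)\ge\cR(f)/2-\cR(g)-E$ for every $f\in\cF$. Since $\widehat T$ is antisymmetric, $\max_f\widehat T(g,f)\le\cR(g)+E$. The definition of $\widehat f$ now gives
\[
 \cR(\widehat f)/2-\cR(g)-E\le\widehat T(\widehat f,g)\le\max_f\widehat T(g,f)\le\cR(g)+E .
\]
The theorem follows from \eqref{eq:curv}. \qed

\subsection{Proof of Theorem~\ref{thm:proj}}
Fix a level $l\le l_n$. Put $\theta^0=\theta(\mu_0)$, $\Gamma_i=\theta(M_i)$, and $\xi_{ij}=W_{ij}-\Gamma_i$. Consider the grid of vectors $h\in(n^{-1}\mathbb Z)^J$ with $|h|_\infty\le4C_1$. The function $w_h=\sum_rh_r\psi_r$ satisfies
\[
 \ip{W_{ij}}h_J=Y_{ij}w_h(X_{ij}),\qquad \norm{w_h}=|h|_J,\qquad \norm{w_h}_\infty\le C|h|_\infty .
\]
Lemma~\ref{lem:select} therefore applies to the arrays $\ip{\xi_{ij}}h_J$, with $\bar v\le C\Lambda v$.

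Suppose that a vector $e$ satisfies $\ip eh_J\le x|h|_J+y|h|_\infty$ on the grid, and let $\tau\le4C_1$. Choose $h$ by rounding $\clip_\tau e$ toward zero. Then $|h|_J^2\le\ip eh_J\le x|h|_J+y\tau$, so
\[
 |\clip_\tau e|_J^2\le2x^2+4y\tau+2n^{-2}.
\]
We apply this inequality twice. Since $\tau_s\le C_1\widehat p_s$ and $\tau_s^2=C_1^2\lambda\widehat p_s^{\,2}$,
\begin{equation}\label{eq:clipB}
 |\clip_{2\tau_s}\bB_{k,s}\xi|_J^2\le C(\Lambda\widehat e_s+n^{-2}).
\end{equation}
Since $\Delta\le2C_1$ and $\Delta\widehat\Pi_{k-1}\le\Lambda^2(v+\widehat\Pi_{k-1}^2)$,
\begin{equation}\label{eq:clipA}
 |\clip_{2\Delta}\bA_k\xi|_J^2\le C\{\Lambda^3(v+\iota_2\widehat\Pi_{k-1}^2)/k+n^{-2}\}.
\end{equation}

The first measurements are always observed. Bernstein's inequality for each coordinate gives $|\theta^{(1)}-\theta^0|_\infty\le C(\sqrt{v\Lambda}+v\Lambda)$ with probability at least $1-n^{-2}$. This error is also at most $2C_1$, so it is at most $\Delta$ on the same event.

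Suppose $\widehat\Psi_l<J^{-2\gamma}$. The last step of the estimator then gives $|\widehat\theta-\theta^0|\le(2\Delta)\wedge|\widetilde\theta-\theta^0|$ in each coordinate. By \eqref{eq:complete} and \eqref{eq:coef}, $|\bB_{k,s}\Gamma|_\infty\le\tau_s$, and hence
\[
 |\clip_{\tau_s}(\bB_{k,s}W)-\bB_{k,s}\Gamma|\le|\clip_{2\tau_s}\bB_{k,s}\xi|
\]
in each coordinate. The identity in \eqref{eq:complete} now yields, again coordinatewise,
\[
 |\widehat\theta-\theta^0|\le|\theta(\overline U)|+|\clip_{2\Delta}\bA_k\xi|+\sum_{s<k}|\clip_{2\tau_s}\bB_{k,s}\xi| .
\]
If instead $\widehat\Psi_l\ge J^{-2\gamma}$, then $|\widehat\theta-\theta^0|_J^2\le C_1^2J^{-2\gamma}$. Using \eqref{eq:clipB} and \eqref{eq:clipA}, we obtain in both cases
\[
 |\widehat\theta-\theta^0|_J^2\le C\{|\theta(\overline U)|_J^2+\Lambda^3\min(J^{-2\gamma},\widehat\Psi_l)+\Lambda^2n^{-2}\}.
\]
Sum over the at most $C\Lambda$ levels. The first terms add to at most $C\norm{\overline U}^2$, which is controlled by \eqref{eq:U}. The levels above $l_n$ contribute at most $C/n$ by \eqref{eq:coef}. \qed

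\subsection{The upper bound in Theorem~\ref{thm:minimax}}
In the H\"older family, Lemma~\ref{lem:index} gives $\E\widehat\Phi_n\le C\Phi_n$. Projection onto a ball that contains $\mu_0$ does not increase the error, and it leaves an error no larger than the diameter. By Theorem~\ref{thm:proj}, outside an event of probability $C\Lambda n^{-2}$, the second ball in the definition of $\widehat\mu^*$ contains $\mu_0$ under every mechanism, and the first contains it under L, R, and S. Thus $\norm{\widehat\mu^*-\mu_0}^2\le C\Lambda^5\widehat\Phi_n$, with the indicators of the mechanism under consideration. The exceptional event contributes at most $C/n$, because $\widehat\mu^*$ is a convex combination of three functions with squared norm at most $C\Lambda$.

For the compositional family we use the following approximation and entropy result \citep[proof of Theorem~1, and Lemma~5]{sh2020}; see also the proof of Corollary~4.4 in \citet{li2026}. For all sufficiently large $N$, there is a finite class $\cF$ of ReLU networks bounded by $F$ such that, uniformly over the family,
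\[
 \min_{f\in\cF}\norm{f-f_0}_\infty^2\le C\phi_N,\qquad \log|\cF|\le CN\phi_N(\log N)^3 .
\]
Take $N\asymp J^{2\gamma+1}$ with $1\le J\le n^{1/(2\gamma)}$. From \eqref{eq:Psi}, $\Psi(v,1)\le\Psi(xv,1)\le x\Psi(v,1)$ for $x\ge1$. Theorem~\ref{thm:oracle}, Lemma~\ref{lem:index}, and boundedness of $\widehat f$ therefore bound the risk by
\[
 C\Lambda^7\{n^{-1}+J^{-2\gamma}+\Psi(J/n,1)\}.
\]
The function $J\mapsto\Psi(J/n,1)$ is continuous and is at most $1/n$ at $J=1$. If it meets $J^{-2\gamma}$ in the allowed range, choose that $J$. Otherwise choose $J=n^{1/(2\gamma)}$, where both terms are at most $1/n$. In either case the bound is at most $C\Lambda^7\Phi_n$. \qed

\section{Minimax lower bound}
Put $\mu_c=b'(0)$. For the term $n^{-1}$ we follow \citet{li2026}. Let $m\sim\pi$ be independent of everything, and let $M\equiv\mu_c\pm1/4$ with probabilities $(1\pm\eta)/2$. For $\eta=0$ and $\eta=cn^{-1/2}$, the sample laws are within total variation $1/2$, even if the $M_i$ are revealed. The two marginal means differ by $cn^{-1/2}/4$, so the minimax risk is at least a constant multiple of $1/n$.

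Now fix $J\ge1$ and put
\[
 v=J/n,\qquad \lambda=J^{-2\gamma_0},\qquad 4r=\min\{J^{-2\gamma},\Psi(v,\lambda)\},\qquad \rho=\Lambda^{-3}\sqrt r .
\]
It suffices to show that the minimax risk is at least $c\rho^2$ whenever $r\ge1/n$. All $o(1)$ terms below are uniform in $J$ and $\pi$. We treat L, S, and A first and deduce R at the end.

\subsection{Two cases and a family of alternatives}
In \emph{Case 1}, there is an integer $K$ with
\begin{equation}\label{eq:case1}
 \min\{\lambda\Pi_K^2,\ v\Pi_K/K\}\ge r/2 .
\end{equation}
In \emph{Case 2}, there is none. Since $\min(x,y+z)\le\min(x,y)+\min(x,z)$ for nonnegative arguments, \eqref{eq:Psi} then shows that every $k\ge1$ satisfies at least one of
\[
 \text{(i) }v/k\ge r,\qquad \text{(ii) }\iota_2\Pi_{k-1}^2/k\ge r,\qquad
 \text{(iii) }\iota_1\Pi_s^2(\lambda\wedge s^{-1})\ge r\text{ for some }s<k .
\]
The first two fail for large $k$. Hence $\iota_1=1$, and there is a smallest integer $K$ with
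\begin{equation}\label{eq:case2}
 \Pi_K^2(\lambda\wedge K^{-1})\ge r .
\end{equation}
In particular, $K\le1/r\le n$. Put $k_0=K\wedge\lfloor v/r\rfloor$. Only (i) can hold at $k=1$, so $k_0\ge1$. Only (ii) can hold for $k_0<k\le K$, so
\begin{equation}\label{eq:budget}
 \iota_2\Pi_k^2\ge rk\qquad(k_0\le k<K).
\end{equation}
Under S this forces $k_0=K$. Then $v/K\ge r$, and the failure of \eqref{eq:case1} gives $\Pi_K<1/2$.

In both cases, choose a power of two $\epsilon\in(\Pi_K/16,\Pi_K/8]$ and put $a=\rho/\epsilon$. Then
\begin{equation}\label{eq:ampl}
 \rho\le\Lambda^{-3}J^{-\gamma},\qquad a\le C\Lambda^{-3}J^{-\gamma_0},\qquad \epsilon\ge cn^{-1/2}.
\end{equation}
We use marginal means $\mu_\omega=\mu_c+\sum_l\omega_l\zeta_l$, indexed by $\omega\in\{0,1\}^{J'}$ with $J'\ge J$. The functions $\zeta_l$ have disjoint supports in $\{x_1<1/2\}$, each of volume at most $1/J$, and satisfy
\begin{equation}\label{eq:bumps}
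 \norm{\zeta_l}_\infty\le C\rho,\qquad \norm{\zeta_l}^2\ge c\rho^2/J .
\end{equation}
For the H\"older family, divide $[0,1/2]^d$ into $\lceil J^{1/d}\rceil^d$ equal cubes. Let $\zeta_l=\rho\varphi_l$, where $\varphi_l$ is a fixed smooth nonnegative bump rescaled to the interior of the $l$th cube.

For the compositional family, we use the construction in the proof of Theorem~3 of \citet{sh2020}. Let $u$ attain the minimum defining $\gamma$, and put $B=\prod_{u'>u}(\beta_{u'}\wedge1)$. Form the bumps $\varphi_l$ as above in dimension $t_u$. The maps before $g_u$ pass on the first $t_u$ coordinates. The first coordinate of $g_u$ is $\rho^{1/B}\sum_l\omega_l\varphi_l$, and each later map $g_{u'}$ raises its first argument to the power $\beta_{u'}\wedge1$. This gives $f_\omega=\rho\sum_l\omega_l\varphi_l^B$ and $\zeta_l=b'(\rho\varphi_l^B)-\mu_c$.

Each unit has type 1 with probability $\epsilon$ and type 0 otherwise. Its mean function is
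\[
 M=\mu_c\quad\text{for type 0},\qquad M=\mu_c+(\mu_\omega-\mu_c)/\epsilon\quad\text{for type 1}.
\]
Thus $\E M=\mu_\omega$, and by \eqref{eq:ampl} these distributions belong to the required family. Type 1 always leaves early, independently of its measurements, with stopping probabilities
\[
 \sigma^1_t=\nu_t,\qquad \nu_t=\pi_t1(t\le K)/\Pi_K .
\]
We shall choose the stopping probabilities $\sigma_t^0$ of type 0 so that the size distribution is $\pi$, and so that the sample laws at neighboring $\omega,\omega'$ are within total variation $o(1)$. Neighbors differ in one coordinate. Assouad's lemma \citep[Theorem~2.12]{tsybakov2009} and \eqref{eq:bumps} then give the lower bound $c\sum_l\norm{\zeta_l}^2\ge c\rho^2$.

Let $Q$ be the law of one type 0 measurement, and let $\E_Q$ refer to a sequence of such measurements. A type 1 measurement has $Q$-density $\ell_\omega(x,y)=\exp\{\eta(x)y-b(\eta(x))+b(0)\}$, where $|\eta|\le Ca$ and $\eta$ vanishes outside the bumps. Taylor's theorem gives
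\begin{equation}\label{eq:lr}
 \E_Q(\ell_\omega^u\mid X)=\exp\{b(u\eta)-ub(\eta)+(u-1)b(0)\}\le e^{Cu^2a^2},\qquad 1\le|u|\le1/a .
\end{equation}

\subsection{Case 1: selection on the unit effect}
Take $\sigma_t^0=(\pi_t-\epsilon\nu_t)/(1-\epsilon)$. The mechanism belongs to L and has size distribution $\pi$. Reveal the type of each unit. Neighboring alternatives then differ only in type 1 measurements that fall in one bump. Their Kullback--Leibler divergence is at most
\[
 Cn\epsilon Ka^2/J\le C\rho^2K/(v\Pi_K)\le C\rho^2/r=o(1),
\]
by \eqref{eq:case1}. Pinsker's inequality completes this case.

\subsection{Case 2: concealment by selection on the errors}
Here the short records would reveal $\omega$ if type 0 left at random. We instead let type 0 leave at time $t$ less often when its record resembles one of type 1.

\paragraph{Likelihood ratios.}
For $t\le K$, let $L_t=\prod_{j\le t}\ell_\omega(Z_j)$ and $N_t=L_t-1$. By \eqref{eq:case2}, $a\sqrt K\le16\Lambda^{-3}$. Put
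\[
 h_t=\Lambda^{3/2}a\sqrt t,\qquad \widetilde N_t=\clip_{h_t}N_t-\E_Q\clip_{h_t}N_t .
\]
Then $\E_Q\widetilde N_t=0$ and $|\widetilde N_t|\le2h_t\le1$. With $u=1/(a\sqrt t)\ge2$, inequality \eqref{eq:lr} gives $\E_Qe^{u|\log L_t|}\le C$. Moreover,
\[
 (|N_t|-h_t)_+\le e^{|\log L_t|}1(|\log L_t|>h_t/2)\le e^{u|\log L_t|}e^{-uh_t/4}.
\]
Consequently,
\begin{equation}\label{eq:trunc}
 \E_Q|N_t-\widetilde N_t|\le C\exp(-\Lambda^{3/2}/4)\le n^{-3}.
\end{equation}

Let a prime refer to a neighbor $\omega'$. By \eqref{eq:lr}, $\E_Q\{(\ell_\omega-1)^2\mid X\}\le Ca^2$. Hence the three numbers $\E_Q\ell_\omega^2$, $\E_Q\ell_\omega\ell_{\omega'}$, and $\E_Q\ell_{\omega'}^2$ lie in $[0,1+Ca^2]$ and differ by at most $Ca^2/J$. Since $a^2K\le1$,
\begin{equation}\label{eq:neighbor}
 \E_Q(N_t-N_t')^2=(\E_Q\ell_\omega^2)^t-2(\E_Q\ell_\omega\ell_{\omega'})^t+(\E_Q\ell_{\omega'}^2)^t\le Cta^2/J .
\end{equation}

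\paragraph{The dropout rule.}
Let $k_j=(2^jk_0)\wedge K$, and let $j_*\le C\Lambda$ be the first index with $k_j=K$. Under S, we have $j_*=0$, and we put $\bar\nu_t=\pi_t1(t>K)/(1-\Pi_K)$. Under A, put $\bar\nu_t=\pi_t$. In both cases $\bar\nu$ is a probability vector with $\bar\nu_t\le2\pi_t$. For $V=N$ or $V=\widetilde N$, define
\begin{align*}
 T_k(V)&=\epsilon\sum_{s\le K}\nu_sV_{s\wedge k},\\
 p_t(V)&=\pi_t+\bar\nu_tT_{k_0}(V)+\sum_{j<j_*}\frac{\pi_t1(t\le k_j)}{\Pi_{k_j}}\{T_{k_{j+1}}(V)-T_{k_j}(V)\}.
\end{align*}
Summation over $t$ makes the last term telescope, so $\sum_tp_t(V)=1+T_K(V)$. The rule for type 0 is
\begin{equation}\label{eq:rule}
 \sigma_t^0=\frac{p_t(\widetilde N)-\epsilon\nu_t(1+\widetilde N_t)}{1-\epsilon},
\end{equation}
where the subtracted term is zero for $t>K$. These numbers sum to one for every sequence of measurements.

We check that they are nonnegative. We have $|T_k(\widetilde N)|\le2\epsilon h_k=2\Lambda^{-3/2}\sqrt{rk}$ for $k\le K$. Together with $rK\le1$, $k_{j+1}\le2k_j$, and \eqref{eq:budget}, this gives
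\[
 |p_t(\widetilde N)-\pi_t|\le C(1+j_*)\Lambda^{-3/2}\pi_t\le\pi_t/2 .
\]
Also $0\le\epsilon\nu_t(1+\widetilde N_t)\le\pi_t/4$. Thus $0\le\sigma_t^0\le2\pi_t$.

Since the $\widetilde N_t$ are centered, $\epsilon\nu_t+(1-\epsilon)\E_Q\sigma_t^0=\pi_t$, so the size distribution is exactly $\pi$. Under S, the sum over $j$ is empty and $\bar\nu_t=0$ for $t\le K$. In that case $\sigma_t^0$ depends only on $Z_1,\ldots,Z_t$, as required.

\paragraph{The observed law.}
On $\{m=t\}$, the record of one unit has $Q^t$-density
\[
 \epsilon\nu_tL_t+(1-\epsilon)\E_Q(\sigma_t^0\mid Z_1,\ldots,Z_t)
 =\epsilon\nu_t(N_t-\widetilde N_t)+\E_Q\{p_t(\widetilde N)\mid Z_1,\ldots,Z_t\}.
\]
By \eqref{eq:trunc}, replacing $\widetilde N$ by $N$ changes these densities by at most $C\Lambda n^{-3}$ in $L_1$, summed over $t$. The sequence $T_k(N)$ is a martingale under $Q$. Its increments after $k_j$ occur in $p_t$ only when $t\le k_j$, so they vanish in the conditional expectation. The replaced density is therefore
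\[
 p_t^*=\pi_t+\bar\nu_tT_{t\wedge k_0}(N).
\]
Since $T_k(N)\ge-\epsilon$ and $\E_QT_k(N)=0$, this is a probability density with $p_t^*\ge\pi_t/2$. It depends on $\omega$ only through the first $k_0$ measurements. By Jensen's inequality and \eqref{eq:neighbor}, the $\chi^2$ divergence between the densities $p^*$ at neighboring alternatives is at most
\[
 \sum_{t:\,\pi_t>0}\frac{2\bar\nu_t^2}{\pi_t}\,\epsilon^2\max_{s\le k_0}\E_Q(N_s-N_s')^2\le\frac{C\rho^2k_0}J .
\]
For $n$ units, the Kullback--Leibler divergence is at most $C\rho^2k_0/v\le C\rho^2/r=o(1)$. The replacement changed each sample law by at most $C\Lambda n^{-2}$ in total variation. This completes Case 2, and proves the lower bound under L, S, and A.

\subsection{Missingness at random}
Suppose $m\ge m_0$ almost surely, and start from the construction for S in either case. It has $\sigma_t^0,\sigma_t^1\le2\pi_t/\Pi_K$, and neither rule uses the responses at points with $x_1>1/2$. We use this half of the cube to give each unit a label. The dropout mechanism can translate the label into a type, but the statistician cannot.

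Let $D=\lceil3\log_2n\rceil$. Draw a uniform label $z\in\{-1,1\}^D$ for each unit, and add $cD^{-\gamma_0}\sum_{l\le D}z_l\chi_l$ to its mean function. Here the $\chi_l$ are rescaled copies of a fixed smooth bump on disjoint cubes of volume $\asymp1/D$ in $\{x_1>1/2\}$. For small $c$, the distribution remains in the family, and its marginal mean is unchanged.

Estimate $z_l$ by the sign of $\sum_{j\le m_0}(Y_j-\mu_c)\chi_l(X_j)$. Given the label, each summand has mean of sign $z_l$ and order $D^{-1-\gamma_0}$, and variance at most $C/D$. By Bernstein's inequality, the whole label is recovered except with probability
\[
 2D\exp(-cm_0D^{-1-2\gamma_0})\le n^{-3}.
\]

Fix a set $I$ of $\epsilon2^D$ labels; this number is an integer by the choice of $\epsilon$ and \eqref{eq:ampl}. Let a unit have type 1 exactly when its label is in $I$. Apply the rule $\sigma^1$ if its \emph{estimated} label is in $I$, and $\sigma^0$ otherwise. Both rules vanish for $t<m_0$, so this mechanism belongs to R. Its size distribution $\pi'$ satisfies
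\[
 \pi_t'\le\pi_t+2n^{-3}\pi_t/\Pi_K\le(1+n^{-2})\pi_t .
\]
With probability $n^{-2}$, override the rule by an independent draw from the probability vector $n^2\{\pi-(1-n^{-2})\pi'\}$. The resulting distribution belongs to $\mathfrak P(\pi)$ under R and has marginal mean $\mu_\omega$, for every $I$.

Average the sample law over a uniformly chosen $I$. The maximum risk is at least the risk under this mixture. Removing the overrides and the labeling errors changes the mixture by at most $2/n$ in total variation. Next, represent $I$ as the preimage of a fixed set under a uniform permutation of the labels. Given that the $n$ labels are distinct, their images form a sample without replacement. Thus, up to a further total variation error $n^22^{-D}\le1/n$, the types are independent Bernoulli$(\epsilon)$ variables that are independent of the labels.

This last experiment is obtained from the unlabeled one by drawing the labels and redrawing the responses at points with $x_1>1/2$. That operation does not depend on $\omega$ and cannot increase total variation. Neighboring mixtures are therefore within total variation $o(1)$, and Assouad's lemma completes the proof of Theorem~\ref{thm:minimax}. \qed

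\section{Evaluation of the rates}
Let $e_s$ denote the inner minimum in \eqref{eq:Psi}, suppose $\iota_2=0$, and put $x=\sup_s\min(v/s,e_s)>0$. For any $k$ and $s$, either $s<k$ or $v/s\le v/k$, so $x\le\Psi$. If $k$ is the smallest integer with $v/k\le x$, then $e_s\le x$ for all $s<k$, so $\Psi\le2x$. It follows that
\begin{equation}\label{eq:supform}
 \Psi^{\rm L}\asymp\sup_k\min\Bigl\{\lambda\Pi_k^2,\frac{v\Pi_k}k\Bigr\},\qquad
 \Psi^{\rm S}\asymp\Psi^{\rm L}+\sup_k\min\Bigl\{\lambda\Pi_k^2,\frac{\Pi_k^2}k,\frac vk\Bigr\}.
\end{equation}

\subsection{Proof of Corollary~\ref{cor:bounded}}
If $\lambda=1$ and $\iota_1=1$, then $\Pi_{k-1}^2/k\le e_{k-1}$ for $k\ge2$. Hence $\Psi^{\rm S}\le\Psi^{\rm A}\le2\Psi^{\rm S}$. Insert \eqref{eq:supform} into \eqref{eq:Phi}, exchange the suprema, and use $\sup_{J\ge1}\min(J^{-2\gamma},J/N)=\phi_N$ for $N\ge1$. \qed

\subsection{Proof of Corollary~\ref{cor:hazard}}
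Here $\Pi_k\asymp(k/\bar m)\wedge1$, so $\Psi^{\rm L}\asymp\lambda\wedge(v/\bar m)$. Since $\lambda\ge J^{-2\gamma}$, this gives the first row. In the second supremum of \eqref{eq:supform}, the terms with $k>\bar m$ are at most $C\Psi^{\rm L}$. We may thus restrict it to $1\le k\le\bar m$ and treat $k$ as real.

For S with $\gamma_0=\gamma$, a weighted geometric mean gives
\[
 \min\{J^{-2\gamma}k^2/\bar m^2,\ J/(nk)\}\le\phi_n\,\bar m^{-2/(2\gamma+1)}k^{2(1-\gamma)/(2\gamma+1)}.
\]
If $\gamma\le1$, this is at most $\phi_{n\bar m}$. If $\gamma>1$, it is largest at $k=1$, where the constraint $\Pi_k^2/k$ in \eqref{eq:supform} is inactive. Equality then holds at $J=(n/\bar m^2)^{1/(2\gamma+1)}$ if $\bar m^2\le n$; otherwise the bound is below $1/n$. This gives the second row.

For S with $\gamma_0=0$, the additional term is $\sup_{1\le k\le\bar m}\min(k/\bar m^2,\phi_{nk})$. The two functions of $k$ cross at the value $(n\bar m^2)^{-2\gamma/(4\gamma+1)}$. If they cross at $k<1$, the supremum is $\phi_n$. If they cross at $k>\bar m$, the crossing value is at most $\phi_{n\bar m}$. This gives the third row for S.

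For A, the upper bound follows from monotonicity in $\lambda$ and Corollary~\ref{cor:bounded}. For the lower bound, consider the bracket in \eqref{eq:Psi}. It equals $v$ at $k=1$. For $2\le k\le\lceil\bar m\rceil$, it is at least $v/k+ck/\bar m^2\ge c\sqrt v/\bar m$. For larger $k$, it is at least $e_{\lceil\bar m\rceil}\ge c\min(\lambda,\sqrt v/\bar m)$. Therefore
\[
 \Phi_n^{\rm A}\ge c\sup_{J\ge1}\min\Bigl\{J^{-2\gamma},\frac Jn,\frac{\sqrt{J/n}}{\bar m}\Bigr\}
 =c\min\bigl\{\phi_n,(n\bar m^2)^{-2\gamma/(4\gamma+1)}\bigr\}.
\]
Together with $\Phi_n^{\rm A}\ge\Phi_n^{\rm L}$, this completes the third row. The thresholds follow by comparing each term with $n^{-1}$.

Finally, adding $m_0$ to the cluster size replaces $k$ by $k+m_0\le(m_0+1)k$ in the denominators of \eqref{eq:supform}. This changes $\Phi_n^{\rm S}=\Phi_n^{\rm R}$ by a factor of at most $C(m_0+1)$. \qed

\end{document}
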